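\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\boxend}{\hfill\ensuremath{\Box}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}

\title{\LARGE\bf A Short Convergence Proof for the Projected Forward Gradient
Frank-Wolfe Algorithm via a Single Contraction}
\author{Claude}
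\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main convergence theorem of Rostami and
Kia for the Frank-Wolfe (FW) algorithm driven by averaged projected forward
gradients. We compare the average with the gradient at the \emph{next} iterate.
The larger of this error and the scaled suboptimality then contracts at each
step until it meets a vanishing noise level. This one inequality gives exact
convergence for convex functions together with the rate. The rate originally
stated, $O(1/\sqrt{k})$, needs a hypothesis. We prove it when the gradient
vanishes at the solution, as the original argument tacitly assumes, under a mild
regularity condition. A counterexample shows that it is false in general, and
the same inequality supplies a corrected bound. For non-convex functions, we
prove that the expected FW gap of the last iterate tends to zero, and that the
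stated logarithmic rate holds for the best iterate but can fail for the last.
\end{abstract}

\section{Introduction}
The Frank-Wolfe (FW) algorithm~\cite{FW} replaces projection onto a constraint
set by linear minimization over it, which makes it attractive for training
neural networks under sparsity constraints. To avoid the memory cost of
backpropagation in this setting, Rostami and Kia~\cite{RK} drive FW with the
following estimator~\cite{Baydin}, which takes one forward pass to compute.

\begin{defn}[Projected Forward Gradient]\label{def:fg}
Let $f:\real^d\to\real$ have gradient $\bg$. Its \emph{Projected-FG} at $\bt$ is
$\hat\bg(\bt)=\langle\bg(\bt),\bu\rangle\,\bu$, where
$\bu\sim\mathcal{N}(\mathbf{0},I_d)$.\boxend
\end{defn}

Their algorithm averages these estimates with weight $\gamma_k$ and takes FW
steps of size $\alpha_k$. Their main result~\cite[Theorem~IV.1]{RK} says that,
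for convex $f$ and $\alpha_k$ of order $1/k$, the expected suboptimality tends
to zero at the rate $O(\alpha_k/\gamma_k+\gamma_k)$, which is $O(1/\sqrt{k})$
for $\gamma_k=1/\sqrt{k}$.\footnote{The rate is written there as
$\min\{O(\alpha_k/\gamma_k),O(\gamma_k)\}$. We read this as the slower of the
two orders, as the proof there indicates. The two coincide for
$\gamma_k=1/\sqrt{k}$.}

The closest earlier analysis is that of Mokhtari, Hassani and
Karbasi~\cite{MHK}, who obtain $O(k^{-1/3})$ for the same averaging scheme with
any unbiased estimator of bounded variance. They derive a recursion for the
squared estimation error by Young's inequality, solve it with an auxiliary lemma
on sequences, derive a second recursion from the descent lemma, and solve that
one by induction. The analysis of random directional differences in~\cite{Sahu}
and the proof in~\cite{RK} follow the same two-stage plan. Other treatments
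unroll the momentum recursion~\cite{CM}, or add the squared error to the
suboptimality with a tuned weight~\cite{Nazykov,Nandhan}. Xiao, Balasubramanian
and Ghadimi~\cite{Xiao} show, using growing batches, that stochastic FW is
faster when the variance is bounded by a multiple of the suboptimality.

However, the two-stage plan does not reach the rate stated in~\cite{RK}. It
bounds the mean \emph{square} error by $O(\alpha_k^2/\gamma_k^2+\gamma_k)$, and
the suboptimality inherits the square root of this bound, which is $O(k^{-1/4})$
for $\gamma_k=1/\sqrt{k}$. In addition, the proof of~\cite[Lemma~II.3]{RK} uses
$\|\bg(\bt)\|\le M\|\bt-\bt^\star\|$, and so presupposes that the gradient
vanishes at the solution $\bt^\star$. We show that without such a hypothesis the
stated rate is false, so the theorem cannot be proved exactly as printed.

In this letter, we replace the two stages by one contraction. We measure the
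estimation error against the next gradient, so that the FW step needs convexity
alone and has no curvature term. We then track the \emph{maximum} of this error
and the scaled suboptimality, so that errors never have to be summed. The proof
of the resulting theorem uses no descent lemma, no Young's inequality and no
lemma on sequences. It gives exact convergence with no assumption on
$\bg(\bt^\star)$, recovers the rate of~\cite{MHK}, and reaches the full rate
stated in~\cite{RK} when $\bg(\bt^\star)=\mathbf{0}$ and $f$ is smooth near the
constraint set. Both devices have precedents. Using convexity at the new iterate
is the idea behind anytime online-to-batch conversion~\cite{NS,Cutkosky}, which
is applied to deterministic FW with gradient predictions in~\cite{MRP}. Lyapunov
functions of maximum type come from small-gain theory~\cite{JMW}. Our
contribution is to combine them into a short proof for this algorithm, and to
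give two examples that show why the original statements must be amended.

\section{Objective Statement}
We study the problem
\begin{equation}\label{eq:problem}
\min_{\bt\in\cC}f(\bt),
\end{equation}
with $f:\real^d\to\real$ differentiable, under the two assumptions of~\cite{RK}.

\begin{assump}[Constraint set]\label{as:set}
The set $\cC$ is convex and compact, with diameter at most $D>0$.
\end{assump}

\begin{assump}[Smoothness of the cost]\label{as:smooth}
The gradient $\bg$ is $M$-Lipschitz on $\cC$ for some $M>0$.
\end{assump}

Let $\bt^\star$ solve~\eqref{eq:problem}, and put $f^\star=f(\bt^\star)$ and
$G=\max_{\cC}\|\bg\|$. Algorithm~\ref{alg} restates~\cite[Algorithm~2]{RK}. Its
iterates are convex combinations of points of $\cC$ and are therefore feasible.
Ties in the linear minimization may be broken by any measurable rule.

\begin{algorithm}[t]\small
\caption{Averaged Projected-FG Frank-Wolfe~\cite{RK}}\label{alg}
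\begin{algorithmic}[1]
\State \textbf{Require:} deterministic $\alpha_k,\gamma_k\in(0,1]$
\State \textbf{Input:} $\bt_1\in\cC$, $\bv_0=\mathbf{0}$
\For{$k=1,2,\dots$}
\State Draw $\bu_k\sim\mathcal{N}(\mathbf{0},I_d)$ independently of the past
\State $\bv_k=(1-\gamma_k)\bv_{k-1}+\gamma_k\hat\bg_k$, where
$\hat\bg_k=\langle\bg(\bt_k),\bu_k\rangle\bu_k$
\State $\bs_k\in\argmin_{\bs\in\cC}\langle\bv_k,\bs\rangle$
\State $\bt_{k+1}=(1-\alpha_k)\bt_k+\alpha_k\bs_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Our goal is to bound $\delta_k=\EX[f(\bt_k)-f^\star]$. Two standard facts
describe the noise.

\begin{lem}[Mean and variance of the Projected-FG]\label{lem:moments}
We have $\EX\hat\bg(\bt)=\bg(\bt)$ and
$\EX\|\hat\bg(\bt)-\bg(\bt)\|^2=(d+1)\|\bg(\bt)\|^2$.\boxend
\end{lem}

The noise is thus proportional to the gradient. To keep track of its size, fix
$A,B\ge0$ with
\begin{equation}\label{eq:growth}
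\|\bg(\bt)\|^2\le A\,(f(\bt)-f^\star)+B^2,\qquad\forall\,\bt\in\cC.
\end{equation}
This is no restriction, since $(A,B)=(0,G)$ always works. The second fact says
when one can do better.

\begin{lem}[Gradient growth at an unconstrained minimizer]\label{lem:growth}
Let $f$ be convex and let Assumptions~\ref{as:set} and~\ref{as:smooth} hold.
Then~\eqref{eq:growth} holds with $B=0$ and some $A$ if either
(i)~$\bg(\bt^\star)=\mathbf{0}$ and $\bg$ is Lipschitz on a neighborhood of
$\cC$, or (ii)~$\bt^\star$ is an interior point of $\cC$.\boxend
\end{lem}

All proofs are collected in the appendix.

\section{Convergence of the Variance-Reduced Frank-Wolfe Algorithm}
We regard $\bv_{k-1}$ as a prediction of $\bg_k=\bg(\bt_k)$ and set
\[
\be_k=\bv_{k-1}-\bg_k,\qquad\varepsilon_k=\big(\EX\|\be_k\|^2\big)^{1/2}.
\]
Each $\varepsilon_k$ is finite by Lemma~\ref{lem:moments}. One averaging step
improves any bound on $\varepsilon_k$ that dominates both the drift of the
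gradient and the sampling noise.

\begin{lem}[One step of the averaged estimator]\label{lem:step}
Under Assumptions~\ref{as:set} and~\ref{as:smooth}, if
\[
R\ge\varepsilon_k,\qquad R\ge4MD\,\alpha_k/\gamma_k,\qquad
R^2\ge4(d+1)\gamma_k\EX\|\bg_k\|^2,
\]
then $\varepsilon_{k+1}\le(1-\gamma_k/4)R$.\boxend
\end{lem}

For convex $f$, the FW step gives
$\delta_{k+1}\le(1-\alpha_k)\delta_k+\alpha_kD\varepsilon_{k+1}$. A common bound
on the two errors therefore improves as well, which is the whole proof of the
main theorem.

\begin{thm}[Convergence of Algorithm~\ref{alg} for convex functions]
\label{thm:convex}
Suppose that $f$ is convex, that Assumptions~\ref{as:set} and~\ref{as:smooth}
hold, and that $\sum_k\alpha_k=\infty$, $\gamma_k\to0$ and
$\alpha_k/\gamma_k\to0$. Then $\delta_k\to0$. Moreover, $\delta_k=O(r_k)$ for
every sequence $r_k$ such that, for some $\beta\in(0,1)$ and all large $k$,
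\begin{equation}\label{eq:rate}
r_k\ge\frac{\alpha_k}{\gamma_k}+\gamma_k+B\sqrt{\gamma_k},\qquad
r_{k+1}\ge(1-\beta\alpha_k)\,r_k.
\end{equation}
\boxend
\end{thm}

To read off the rates, let $\alpha_k=\Theta(1/k)$ with $\liminf k\alpha_k>1/2$,
which covers $1/k$ and $2/(k+2)$, and let $\gamma_k=\Theta(k^{-p})$ with
$0<p<1$. The first lower bound in~\eqref{eq:rate} is then $\Theta(k^{-q})$ for
some $0<q\le1/2$. Since $(1+1/k)^{-q}\ge1-1/(2k)$, a multiple of $k^{-q}$
satisfies both conditions, with $\beta$ close to $1$. Hence
\begin{equation}\label{eq:headline}
\EX[f(\bt_k)-f^\star]
=O\Big(\frac{\alpha_k}{\gamma_k}+\gamma_k+B\sqrt{\gamma_k}\Big).
\end{equation}
For $B=0$ this is the rate stated in~\cite[Theorem~IV.1]{RK}, and $p=1/2$ gives
$O(1/\sqrt{k})$. For arbitrary $B$, the choice $p=2/3$ gives the rate
$O(k^{-1/3})$ of~\cite{MHK}. Some lower bound on $\alpha_k$, left implicit
in~\cite{RK}, is necessary. Indeed, for $f(\theta)=\theta^2$ on $[0,1]$ with
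$\theta_1=1$ we have $\theta_{k+1}\ge\prod_{j\le k}(1-\alpha_j)$, so
$\alpha_k=a/k$ with $a<1$ forces $\delta_k=\Omega(k^{-2a})$.

Lemma~\ref{lem:step} does not use convexity, so it also serves for the companion
result~\cite[Theorem~IV.2]{RK}. There, stationarity is measured by the FW gap
$\cK(\bt)=\max_{\bs\in\cC}\langle\bg(\bt),\bt-\bs\rangle\ge0$.

\begin{thm}[Convergence of Algorithm~\ref{alg} for non-convex functions]
\label{thm:nonconvex}
Suppose that Assumptions~\ref{as:set} and~\ref{as:smooth} hold,
$\alpha_k=\Theta(1/k)$ and $\gamma_k=\Theta(1/\sqrt{k})$. Then
$\EX\cK(\bt_K)\to0$, and there is a constant $S$ such that
\[
\min_{k\le K}\EX\cK(\bt_k)
\le\frac{\sum_{k\le K}\alpha_k\EX\cK(\bt_k)}{\sum_{k\le K}\alpha_k}
\le\frac{f(\bt_1)-f^\star+S}{\sum_{k\le K}\alpha_k}
=O\Big(\frac1{\log K}\Big).
\]
\boxend
\end{thm}

\section{Analytical Evaluation of the Rates}
Our rates differ from those printed in~\cite{RK} in two places.
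Bound~\eqref{eq:headline} contains the term $B\sqrt{\gamma_k}$, and
Theorem~\ref{thm:nonconvex} gives no rate for the last iterate. The following
examples, which play no part in the convergence proofs, show that both changes
are needed.

\begin{prop}[The noise term cannot be dropped]\label{prop:convex}
Let $m>1$, $f(x,y)=y$ and $\cC=\{(x,y):|x|^m\le y\le1\}$. With $\alpha_k=1/k$
and $\gamma_k=k^{-p}$, $0<p<1$, Algorithm~\ref{alg} satisfies
$\delta_{K+1}\ge c_m\gamma_K^{m/(2m-2)}$ for all $K\ge1$, where $c_m>0$ depends
only on $m$.\boxend
\end{prop}

For $m=4$ and $p=1/2$ the suboptimality is $\Omega(K^{-1/3})$, which rules out
$O(1/\sqrt{K})$. Letting $m$ grow shows that $\sqrt{\gamma_k}$
in~\eqref{eq:headline} cannot be replaced by any higher power of $\gamma_k$.

\begin{prop}[The last iterate has no rate for non-convex functions]
\label{prop:nonconvex}
Let $\cC=[0,1]$, $\theta_1=1$, $\alpha_k=1/(k+1)$ and $\gamma_k=1/\sqrt{k}$. For
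every positive sequence $\omega_K\to0$ there is an $f$ satisfying
Assumption~\ref{as:smooth} for which
$\limsup_K\EX\cK(\theta_K)/\omega_K=\infty$.\boxend
\end{prop}

\section{Conclusion}
This paper derived the convergence of the averaged Projected-FG Frank-Wolfe
algorithm for convex functions from one contraction. Treating the estimation
error and the suboptimality together shortened the argument. It also let the
noise shrink along with the suboptimality, which is what produces the
$O(1/\sqrt{k})$ rate at an unconstrained minimizer. The proof uses the estimator
only through Lemma~\ref{lem:moments}, so it carries over to any unbiased
estimator whose variance is bounded as in~\eqref{eq:growth}. We have not
determined whether the term $\alpha_k/\gamma_k$ is necessary.

\section*{Appendix}
The first three proofs make up the complete proof of Theorem~\ref{thm:convex}.

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
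The mean is $\bg$ because $\EX[\bu\bu^\top]=I_d$. By rotation invariance,
$\EX\|\hat\bg\|^2=\|\bg\|^2\EX[u_1^2\|\bu\|^2]=(d+2)\|\bg\|^2$, where $u_1$ is
the first entry of $\bu$. Subtract $\|\bg\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
We have
\[
\be_{k+1}=(1-\gamma_k)\be_k+\gamma_k(\hat\bg_k-\bg_k)+(\bg_k-\bg_{k+1}).
\]
By Lemma~\ref{lem:moments}, applied conditionally on $\bu_1,\dots,\bu_{k-1}$,
the first two terms are orthogonal in $L^2$ and the second has mean square at
most $\gamma_kR^2/4$. The third has norm at most $MD\alpha_k\le\gamma_kR/4$. The
triangle inequality in $L^2$ gives
\[
\varepsilon_{k+1}\le R\sqrt{(1-\gamma_k)^2+\gamma_k/4}+\gamma_kR/4
\le(1-\gamma_k/4)R,
\]
since $(1-\gamma)^2+\gamma/4=(1-\gamma/2)^2-\frac34\gamma(1-\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Compare $\bt_{k+1}$ with the ideal step
$\by=(1-\alpha_k)\bt_k+\alpha_k\bt^\star$. Convexity at $\bt_{k+1}$ and
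$\langle\bv_k,\bs_k-\bt^\star\rangle\le0$ give
\[
f(\bt_{k+1})-f(\by)\le\alpha_k\langle\bg_{k+1},\bs_k-\bt^\star\rangle
\le\alpha_k\langle\bg_{k+1}-\bv_k,\bs_k-\bt^\star\rangle
\le\alpha_kD\|\be_{k+1}\|.
\]
Since $f(\by)\le(1-\alpha_k)f(\bt_k)+\alpha_kf^\star$, it follows that
\begin{equation}\label{eq:fw}
\delta_{k+1}\le(1-\alpha_k)\delta_k+\alpha_kD\varepsilon_{k+1}.
\end{equation}

Fix $\beta\in(0,1)$, put $\lambda=D/(1-\beta)$, and define
\[
V_k=\max\Big\{\varepsilon_k,\frac{\delta_k}{\lambda}\Big\},\qquad
\rho_k=4MD\frac{\alpha_k}{\gamma_k}+4(d+1)A\lambda\gamma_k
+2B\sqrt{(d+1)\gamma_k}.
\]
Lemma~\ref{lem:step} applies to $R=\max\{V_k,\rho_k\}$,
because~\eqref{eq:growth} gives
\[
4(d+1)\gamma_k\EX\|\bg_k\|^2\le4(d+1)\gamma_k(A\lambda R+B^2)\le\rho_kR\le R^2.
\]
So $\varepsilon_{k+1}\le(1-\gamma_k/4)R$, and then~\eqref{eq:fw} gives
$\delta_{k+1}/\lambda\le(1-\alpha_k)R+\alpha_k(1-\beta)R=(1-\beta\alpha_k)R$.
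For all large $k$ we have $\gamma_k\ge4\alpha_k$, and therefore
\begin{equation}\label{eq:contraction}
\boxed{\,V_{k+1}\le(1-\beta\alpha_k)\max\{V_k,\rho_k\}.\,}
\end{equation}

Both claims follow. For large $n$ and $K>n$, iterating~\eqref{eq:contraction}
gives
\[
V_K\le\max\Big\{V_n\prod_{k=n}^{K-1}(1-\beta\alpha_k),\
\sup_{k\ge n}\rho_k\Big\}.
\]
The product tends to $0$ as $K\to\infty$, and $\rho_k\to0$, so $V_K\to0$. For
the rate, take $\beta$ from~\eqref{eq:rate}, and choose $n$ large and then $c$
so that $V_n\le cr_n$ and $\rho_k\le cr_k$ for all $k\ge n$.
By~\eqref{eq:contraction}, $V_k\le cr_k$ implies
$V_{k+1}\le(1-\beta\alpha_k)cr_k\le cr_{k+1}$. Thus $\delta_k\le\lambda cr_k$
for all $k\ge n$.
\end{proof}

The next two proofs use the descent lemma: if $\bg$ is $L$-Lipschitz on the
segment $[\bt,\by]$, then
$f(\by)\le f(\bt)+\langle\bg(\bt),\by-\bt\rangle+\frac L2\|\by-\bt\|^2$.

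\begin{proof}[Proof of Lemma~\ref{lem:growth}]
In both cases $\bg(\bt^\star)=\mathbf{0}$, so $f^\star$ is the global minimum of
$f$. Fix $\bt\in\cC$ with $\bg=\bg(\bt)\ne\mathbf{0}$.

(i) Let the gradient be $L$-Lipschitz within distance $\tau$ of $\cC$, and put
$t=\min\{1/L,\tau/G\}$. Then $f^\star\le f(\bt-t\bg)\le f(\bt)-t\|\bg\|^2/2$, so
$A=2/t$ works.

(ii) Let $\cC$ contain the closed ball of radius $\tau$ about $\bt^\star$, and
put $\by=\bt^\star-\tau\bg/\|\bg\|$. Convexity gives
$\langle\bg,\by-\bt\rangle\le-\tau\|\bg\|$. Since $\|\bg\|\le MD$ and
$\tau\le D$, the number $t=\tau\|\bg\|/(MD^2)$ is at most $1$. Hence
$f^\star\le f(\bt+t(\by-\bt))\le f(\bt)-\tau^2\|\bg\|^2/(2MD^2)$, so
$A=2MD^2/\tau^2$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Choose $n$ with $\gamma_k\ge1/k$ for $k\ge n$. Then $R_k=ck^{-1/4}$ satisfies
$(1-\gamma_k/4)R_k\le R_{k+1}$ for $k\ge n$. For $c$ large,
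Lemma~\ref{lem:step} and $\|\bg_k\|\le G$ give $\varepsilon_k\le R_k$ for all
$k\ge n$ by induction. Hence
$\EX\|\bv_k-\bg_k\|\le\varepsilon_{k+1}+MD\alpha_k=O(k^{-1/4})$.

If $\bs$ attains the maximum in $\cK(\bt_k)$, then
$\langle\bg_k,\bs_k-\bs\rangle\le\langle\bg_k-\bv_k,\bs_k-\bs\rangle
\le D\|\bv_k-\bg_k\|$. The descent lemma now gives
\[
\alpha_k\cK(\bt_k)\le f(\bt_k)-f(\bt_{k+1})+\alpha_kD\|\bv_k-\bg_k\|
+\tfrac12MD^2\alpha_k^2.
\]
The last two terms have expectation $O(k^{-5/4})$, and so their expectations
have a finite sum $S$. With $\kappa_k=\EX\cK(\bt_k)$ we obtain
$\sum_k\alpha_k\kappa_k\le f(\bt_1)-f^\star+S$, which gives the stated bound.

The limit follows by a standard argument (cf.~\cite{AIS}). On $\cC$, the gap is
a maximum of $(G+MD)$-Lipschitz functions, so
$|\kappa_k-\kappa_{k+1}|\le H\alpha_k$ with $H=(G+MD)D$. Therefore
$\kappa_k^2-\kappa_{k+1}^2\le2\kappa_k(\kappa_k-\kappa_{k+1})
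\le2H\alpha_k\kappa_k$. Since $\sum_k\alpha_k=\infty$, some subsequence of
$\kappa_k$ tends to $0$. Summing from $K$ up to the indices of that subsequence
gives $\kappa_K^2\le2H\sum_{k\ge K}\alpha_k\kappa_k\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Here $f^\star=0$. Write $\bu_j=(\xi_j,\zeta_j)$. Since $\bg=(0,1)$ and
$\gamma_1=1$,
\[
\bv_k=(X,Y)=\sum_{j\le k}w_j\,(\xi_j\zeta_j,\ \zeta_j^2),
\]
with deterministic weights $w_j\ge0$ that sum to $1$. Thus $\EX Y=1$ and $Y>0$
almost surely. Minimizing $Xx+Y|x|^m$ over $|x|\le1$ gives
\[
f(\bs_k)=\min\{1,|X|/(mY)\}^{m/(m-1)}.
\]
Put $\sigma_k^2=\EX X^2=\sum_jw_j^2$. Then $\sigma_1^2=1$ and
$\sigma_k^2=(1-\gamma_k)^2\sigma_{k-1}^2+\gamma_k^2$. As $\gamma_k$ decreases,
induction gives $\sigma_k^2\ge\gamma_k/2$. Also
$\EX X^4=3\sigma_k^4+6\sum_jw_j^4\le9\sigma_k^4$. The Paley--Zygmund inequality
states that $\Pr(Z>\frac12\EX Z)\ge(\EX Z)^2/(4\EX Z^2)$ for $Z\ge0$. With
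$Z=X^2$ it gives $\Pr(|X|\ge\sqrt{\gamma_k}/2)\ge1/36$. Markov's inequality
gives $\Pr(Y>72)\le1/72$. So $|X|/Y\ge\sqrt{\gamma_k}/144$ with probability at
least $1/72$, and
\[
\EX f(\bs_k)\ge\frac1{72}\Big(\frac{\sqrt{\gamma_k}}{144m}\Big)^{m/(m-1)}.
\]
The claim follows because $\bt_{K+1}$ is the mean of $\bs_1,\dots,\bs_K$, the
function $f$ is linear, and $\gamma_k\ge\gamma_K$ for $k\le K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nonconvex}]
We make the iterates drift toward $0$ and turn back at a late random time. For
independent squared standard normal variables $\chi_0,\chi_1,\dots$, let
\[
\pi_n=\Pr(\chi_1+\dots+\chi_{n-1}<\chi_0<\chi_1+\dots+\chi_n)>0.
\]
Choose integers $1\le N_1<N_2<\cdots$ with $\omega_{5N_n}\le\pi_n/n$. Put
$T_n=3N_n+1$ and $P_k=\prod_{j=2}^k(1-\gamma_j)$, so that
$0<P_k\le e^{1-\sqrt{k}}$. Set
\[
g(1)=1,\qquad g(2/5)=-1,\qquad g(1/T_n)=-P_{T_n}/\gamma_{T_n},
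\]
and set $g=0$ at $0$ and at every other point $1/k$. Interpolate linearly,
extend by constants outside $[0,1]$, and let $f$ be a primitive of $g$. The
slopes next to $1/T_n$ are $O(T_n^{5/2}e^{-\sqrt{T_n}})$, so $g$ is Lipschitz.
Also $g\le0$ on $[0,1/2]$.

The update reads $(k+1)\theta_{k+1}=k\theta_k+s_k$, with $s_k=0$ if $v_k>0$ and
$s_k=1$ if $v_k<0$. As long as $v_1,\dots,v_{k-1}>0$, we have $\theta_k=1/k$ and
\[
v_k=P_k\Big(u_1^2-\sum_{i:\,T_i\le k}u_{T_i}^2\Big).
\]
Hence, with probability $\pi_n$, we have $v_k>0$ for $1\le k<T_n$ and
$v_{T_n}<0$. On this event, induction gives $\theta_k=1-3N_n/k\le2/5$ and $v_k<0$
for $T_n\le k\le5N_n$. In particular $\theta_{5N_n}=2/5$, where the gap equals
$3/5$. Therefore $\EX\cK(\theta_{5N_n})\ge3\pi_n/5\ge(3n/5)\,\omega_{5N_n}$.
\end{proof}

\end{document}
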